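\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[sc]{titlesec}
\usepackage{fullpage,times,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\net}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\hGamma}{\widehat{\Gamma}}

\title{\sc Statistical and Computational Limits for Persistent, Partially-Observed Vector AutoRegressions}
\author{Claude}
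\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When each entry of a Vector AutoRegressive (VAR) process is observed with probability~$p$, existing guarantees for its transition matrix require a sample size of order at least~$1/p^2$.
Is this cost statistical or computational?

We study sparse Gaussian VAR processes of dimension~$D$, with bounded covariance and memory~$L \leq 1/p$.
We show that maximum likelihood estimates the autocovariances at all lags up to half the sample size for the price of one.
For persistent networks, whose transition matrix is a damped isometry of a subspace, this divides the sample size by~$L$.
If in addition each node has at most one parent and the noise is bounded, about~$\log D/(p^2L)$ time steps suffice for exact recovery, so the cost can fall to~$1/p$.
When the noise variance is at least one, these rates are minimax optimal up to at most a logarithm.

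For persistent one-parent networks, we then obtain any gain~$k \leq L$ with a search of size~$D^{O(k)}$.
For~$L \leq D^{1/2-\epsilon}$ and a noise variance that is a large multiple of~$\log D$, we prove a matching lower bound for low-degree polynomial tests.
If moreover~$pL \leq D^{-1/2-\epsilon}$, the partite planted clique conjecture implies that no polynomial-time algorithm improves the exponent in~$1/p^2$.
The same reduction gives polynomial gaps for forecasting over the whole sparse class, and for noiseless estimation with logarithmic sparsity.
\end{abstract}

\section{Introduction}

The transition matrix of a VAR process says which series influences which.
The usual way to measure such an influence is to correlate one series today with another one tomorrow.
If each value is recorded with a small probability~$p$, a given pair is available once every~$1/p^2$ time steps, although each series is seen once every~$1/p$ steps.

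\citet{dalle} asked how much harder learning becomes under this kind of sampling, and their upper and lower bounds both point to the factor~$1/p^2$.
Their lower bound uses transition matrices close to zero, for which the process forgets its past almost at once.
In a persistent system, a perturbation travels along many arcs before it fades, and two distant observations carry information about the whole path between them.
This raises the question we study: \emph{can a network be learned before most of its arcs have ever been observed at both ends, and can this be done efficiently?}

\subsection{Context of the Study}

We consider a stationary process in~$\bbR^D$, followed during~$T$ steps:
\begin{equation} \label{eq:model}
X_t = \theta X_{t-1} + \cN(0,\Sigma), \qquad Y_t = X_t + \cN(0,\omega^2 I), \qquad Y_{t,i} \text{ observed with probability } p.
\end{equation}
The state is scaled so that~$\Cov[X_t] \preceq I$, and we assume~$\norm{\theta}_2 \leq 1-1/L$ with~$L \leq 1/p$.
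We call~$L$ the memory.

Our first result holds whenever~$\theta$ and~$\Sigma$ are sparse.
It bounds the squared error on the autocovariances, \emph{summed over the lags}, by the quantity one would expect for a single lag.
The estimate of~$\theta$ is therefore more accurate in the directions where the process is persistent.

The consequences are easiest to state for \emph{route networks}, where~$\theta$ is~$1-1/L$ times a signed permutation of some of the nodes.
For~$\omega \geq 1$, the sample size that is necessary and sufficient to recover such a network exactly is
\begin{equation} \label{eq:summary}
T \asymp (1+\omega^2)^2 \, \frac{\log D}{p^2 L}.
\end{equation}
When~$L \asymp 1/p$ and~$\omega = 1$, it is thus enough to see each series~$O(\log D)$ times.

We also give an algorithm that achieves~\eqref{eq:summary} with any~$k \in [2,L]$ in place of~$L$, in time~$D^{O(k)}T^{O(1)}$.
In polynomial time, it needs the full factor~$1/p^2$.
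Two lower bounds indicate that this is unavoidable.
Both apply when the parameters are polynomial in~$D$, with~$L \leq D^{1/2-\epsilon}$ and~$\omega^2$ a large multiple of~$\log D$.
The first one is unconditional, concerns low-degree polynomial tests, and matches the whole trade-off in~$k$.
The second one covers all polynomial-time algorithms, assuming the partite planted clique conjecture and~$pL \leq D^{-1/2-\epsilon}$.

In this last regime, the factor~$1/p^2$ is therefore a computational cost.
It appears even though each row of~$\theta$ has at most one nonzero entry and the state covariance is the identity.

\subsection{Example of Application}

\citet{dalle} were motivated by delay propagation on railways.
A simplified version of their setting gives a route network.
Vehicles run on circular lines and advance by one checkpoint per time step.
Each vehicle carries a delay, which it absorbs over about~$L$ steps.
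A checkpoint occasionally reports the delay of the passing vehicle without identifying it, and we want to reconstruct the lines.

If~$T \ll 1/p^2$, most pairs of consecutive checkpoints never report on the same passage.
According to~\eqref{eq:summary}, the lines can still be identified, because the true arrangement is the one that makes the scattered reports agree.
Our lower bounds concern the cost of finding this arrangement.

\subsection{Related Works}

Sparse VAR estimation with missing entries has mostly relied on corrected covariances at lags~$0$ and~$1$.
They are used either in a penalized regression \citep{loh,jalali}, or in the Dantzig-type program of \citet{han}, as done by \citet{rao} and \citet{dalle}.
Recently, \citet{tyagi} treated general convex constraints.
These guarantees need~$T \gtrsim 1/p^2$ or more, and they deteriorate as the memory grows.
With complete and noiseless observations, \citet{simchowitz} showed that persistence helps least squares, so in that case the gain has no computational cost.
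The idea of using Yule-Walker equations at higher lags is classical, and \citet{dalle} consider such lags one at a time.
Our new tool for combining them is a bound on the Hellinger affinity of randomly erased Gaussian vectors (Lemma~\ref{lem:erasure}).

The closest computational results concern sparse principal component analysis.
\citet{berthet} and \citet{gao} derived its hardness from planted clique, \citet{ding} described its trade-off between time and sample size, and \citet{lounici} studied its statistical limits with missing entries.
Once each series is shifted in time, our hard instances resemble a sparse spiked model in which the memory plays the role of the sparsity.
\citet{verchand} study computational limits when part of the data is missing not at random, whereas our entries are missing completely at random.

We borrow several techniques.
The low-degree method is presented by \citet{hopkins}, and we use the conditional form found in \citet{bandeira}.
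Our hardness assumption comes from \citet{brennan20}, and graph cloning from \citet{brennan19}.
Hiding one planted structure among others that we plant ourselves follows \citet{kothari}.
The mixture argument behind Theorem~\ref{thm:forecast} is that of \citet{yang}.

\subsection{Outline of the Paper}

Section~\ref{sec:model} defines the model and the estimators.
Section~\ref{sec:bounds} states and discusses the results, and Section~\ref{sec:conclusion} lists what remains open.
The upper bounds are proved in Appendix~\ref{app:upper}, the minimax lower bounds in Appendix~\ref{app:minimax}, and the computational lower bounds in Appendices~\ref{app:lowdegree} and~\ref{app:clique}.
Appendix~\ref{app:lemmas} gathers standard lemmas and Appendix~\ref{app:glossary} recalls the notation.

\section{The Partially-Observed VAR Process and its Estimators} \label{sec:model}

\subsection{Model Definition}

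Let~$D, L \geq 2$ and~$s \in [D]$ be integers, and let~$\vartheta = 1-1/L$.
We will often use~$1/4 \leq \vartheta^L \leq 1/e$.

\paragraph{The underlying state} is the stationary solution of~\eqref{eq:model}.
Its autocovariances are~$\Gamma_h = \Cov[X_{t+h},X_t] = \theta^h\Gamma_0$.
The \emph{sparse class} is
\[
\mathcal{M}_s = \{(\theta,\Sigma) : \theta \text{ and } \Sigma \text{ have at most } s \text{ nonzero entries per row}, \ \norm{\theta}_2 \leq \vartheta, \ \Gamma_0 \preceq I\}.
\]
The class~$\mathcal{U}_s \subset \mathcal{M}_s$ of \emph{persistent networks} is defined by
\[
\theta = \vartheta U, \qquad \Sigma = I - \theta\theta', \qquad UU' = U'U \text{ is an orthogonal projection}.
\]
In words,~$U$ is an isometry of some subspace and vanishes on its complement.
We then have~$\Gamma_0 = I$ and~$\Gamma_h = \vartheta^hU^h$.
When~$U$ is orthogonal, the innovations are isotropic.

The elements of~$\mathcal{U}_1$ are the \emph{route networks}.
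For them~$U'U$ is diagonal, so~$U$ is a signed permutation of a subset of the nodes.
We call~$(i,j,\sigma)$ an \emph{arc} if~$Ue_i = \sigma e_j$ with~$\sigma = \pm1$.
The arcs form disjoint cycles, and the other nodes are isolated and carry white noise.

\paragraph{The observation mechanism} reveals~$Y_a$ at the \emph{site}~$a = (t,i) \in [T]\times[D]$ when~$\pi_a = 1$.
The~$\pi_a$ are independent Bernoulli variables with mean~$p$, and the sampling, the innovations and the noise are mutually independent.
The data consist of the mask~$S = \{a : \pi_a = 1\}$ and the values~$Y_S$.
We treat~$p$,~$L$,~$s$ and~$\omega$ as known, and we define
\[
\gamma = 1+\omega^2 \qquad \text{and} \qquad \lambda = \frac{Tp^2}{\gamma^2}.
\]
Thus~$\lambda$ is essentially the expected number of times an arc is seen at both ends, discounted for the noise.

\paragraph{The forecasting risk} is defined by ordering the sites by time, and then by node.
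A forecaster maps a site~$a$ and the data at earlier sites to a number~$\widehat{Y}_a$.
Let~$m_a$ be the conditional mean of~$Y_a$ given the same data, which is the Kalman forecast under the true parameter.
The excess risk is
\[
\mathcal{R} = \frac{1}{DT}\sum_a \bbE(\widehat{Y}_a - m_a)^2.
\]

\subsection{Two Estimators for the Transition Matrix} \label{sec:estimators}

\paragraph{The global estimator} is associated with a class~$\mathcal{F} \subset \mathcal{M}_s$.
Choose a finite set~$\net \subset \mathcal{F}$ that approximates every pair in~$\mathcal{F}$ entrywise within~$\zeta = (DTL)^{-10}$.
All entries lie in~$[-1,1]$, so enumerating supports and grid cells gives such a set with
\begin{equation} \label{eq:entropy}
\log|\net| \leq 2sD\log(3D/\zeta).
\end{equation}
If~$\omega < 1$, we first add independent noise to raise it to~$1$, which at most doubles~$\gamma$.
The estimator~$(\htheta,\widehat{\Sigma})$ maximizes the likelihood over~$\net$, and~$\hGamma_h$ denotes its autocovariance at lag~$h$.

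\paragraph{The local estimator} of order~$k$ is designed for route networks, and looks at no more than~$k$ series at a time.

A \emph{pattern}~$\phi$ on~$J \subset [D]$ declares each~$i \in J$ isolated or assigns to it a triple~$(j,h,\sigma) \in J\times[D]\times\{\pm1\}$, in such a way that~$i \mapsto j$ permutes the non-isolated nodes.
Joining~$i$ to~$j$ through~$h-1$ new nodes, with total sign~$\sigma$, gives a route network~$U_\phi$ on a superset of~$J$.
Hence~$\phi$ specifies a law for the data on~$J$.
The true law of these data is given by the pattern that records the node, time and sign of the first return to~$J$ under~$U$.
We say that~$\phi$ \emph{contains} the arc~$(i,j,\sigma)$ if it assigns~$(j,1,\sigma)$ to~$i$.

A \emph{candidate} is a signed directed path on~$k$ distinct nodes, or a signed directed cycle on at most~$k$ nodes, loops included.
The estimator proceeds as follows:
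\begin{enumerate}
\item For each candidate, with node set~$J$, find the most likely pattern on~$J$ given the data on~$J$.
\item Accept the candidate if this pattern contains all of its arcs.
\item Return the union of the arcs of the accepted candidates.
\end{enumerate}
There are~$D^{O(k)}$ candidates and at most~$(3D^2)^k$ patterns for each, so the running time is~$D^{O(k)}T^{O(1)}$.

\section{Lower and Upper Bounds} \label{sec:bounds}

The letters~$c$ and~$C$ stand for positive universal constants whose values may differ between occurrences.
Running times count real operations and Gaussian draws at unit cost.

\subsection{Main Theorems}

We begin with a bound that holds on the whole sparse class.

\begin{theorem}[All lags for the price of one] \label{thm:lags}
Assume~$pL \leq 1$ and~$(\theta,\Sigma) \in \mathcal{F} \subset \mathcal{M}_s$.
With probability at least~$1-1/D$, the global estimator satisfies
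\[
\sum_{0 \leq h \leq T/2-1}\norm{(\htheta-\theta)\Gamma_h}_F^2 \ \leq\ 4\sum_{0 \leq h \leq T/2}\norm{\hGamma_h-\Gamma_h}_F^2 \ \leq\ C\,\frac{sD\log(DTL)}{\lambda}.
\]
\end{theorem}

\begin{proof}
We reveal the sites one by one in continuous time, and track how the Hellinger affinity between two parameters decreases.
The details are in Appendices~\ref{app:erasure} and~\ref{app:global}.
\end{proof}

For a persistent network, about~$L$ terms of the sum have the same size, and the squared error is divided by~$L$.

\begin{theorem}[Minimax rate for persistent networks] \label{thm:minimax}
Assume~$pL \leq 1$.
For every network in~$\mathcal{U}_s$, the global estimator with~$\mathcal{F} = \mathcal{U}_s$ satisfies, with probability at least~$1-1/D$,
\[
\frac1D\norm{\htheta-\theta}_F^2 \leq C\min\left\{1,\frac{s\log(DTL)}{\lambda L}\right\}.
\]
Conversely, if~$\omega \geq 1$,~$2 \leq s \leq D/2$ and~$D \geq C$, then
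\[
\inf_{\htheta}\sup_{\mathcal{U}_s}\bbP\left[\frac1D\norm{\htheta-\theta}_F^2 \geq c\min\left\{1,\frac{s}{\lambda L}\right\}\right] \geq \frac12.
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:lags}, see Appendix~\ref{app:global}.
The lower bound applies Fano's inequality to a family of sparse reflections, see Appendix~\ref{app:minimax}.
\end{proof}

For route networks the logarithmic gap disappears, and we can choose how much of the memory to use.

\begin{theorem}[Trading data for time] \label{thm:tradeoff}
Assume~$pL \leq 1$ and let~$2 \leq k \leq L$ be an integer.
If~$\lambda k \geq C\log D$, the local estimator of order~$k$ recovers any route network exactly with probability at least~$1-1/D$, in time~$D^{O(k)}T^{O(1)}$.

Conversely, if~$\omega \geq 1$,~$D \geq 16$ and~$\lambda L \leq (\log D)/32$, every estimator fails with probability at least~$1/2$ on some route network.
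\end{theorem}

\begin{proof}
Getting~$j$ arcs of a candidate wrong changes at least~$jk/4$ autocovariance entries, and there are only~$D^{O(j)}$ ways to do so.
See Appendix~\ref{app:local}, and Appendix~\ref{app:minimax} for the converse.
\end{proof}

For forecasting, a cost of~$1/p$ is achievable without any persistence assumption.
The argument is standard, and we state the result as a benchmark for efficient forecasters.

\begin{theorem}[Forecasting] \label{thm:forecast}
If~$\omega \geq 1$, some forecaster satisfies~$\mathcal{R} \leq C\gamma s\log^2(DTL)/(pT)$ on all of~$\mathcal{M}_s$.
\end{theorem}

\begin{proof}
We use the predictive median of a uniform mixture over~$\net$, see Appendix~\ref{app:forecast}.
\end{proof}

We now turn to computational lower bounds.
Fix~$L$ disjoint groups of~$\lfloor D/L\rfloor$ nodes, draw one node uniformly from each group, and join these nodes in order by a cycle with positive signs.
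Let~$\bbP$ be the resulting law of the data, and~$\bbQ$ their law when~$U = 0$.
Any method that recovers route networks tells these two laws apart.
We say that a statistic~$f(S,Y_S)$ has \emph{degree at most~$d$} if, for each mask~$S$, it is a polynomial of degree at most~$d$ in~$Y_S$.
Its dependence on the mask is unrestricted.

\begin{theorem}[Low-degree lower bound] \label{thm:lowdegree}
Fix~$\epsilon \in (0,1/2)$ and let~$D \to \infty$, with
\[
pL \leq 1, \qquad L \leq D^{1/2-\epsilon}, \qquad \gamma \geq 4\max\left\{1,\frac{\log(DT)}{\log(e/(pL))}\right\}.
\]
Then, uniformly over statistics~$f$ of degree at most~$\epsilon^2(\log D)^2/(128\lambda)$,
\[
|\bbE_{\bbP}f - \bbE_{\bbQ}f| \leq o(1)\left(\sqrt{\Var_{\bbP}f} + \sqrt{\Var_{\bbQ}f}\right).
\]
\end{theorem}

\begin{proof}
We discard masks that are unusually dense along the cycle, and expand the likelihood ratio in Hermite polynomials.
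See Appendix~\ref{app:lowdegree}.
\end{proof}

To cover every efficient algorithm, we need a hardness assumption.
The following one is implied by \citet[Conjecture 2.3]{brennan20}.

\begin{conjecture}[Partite planted clique] \label{conj}
Split~$N$ vertices into~$K$ known parts of equal size, where~$K = N^{\kappa+o(1)}$ for a fixed~$\kappa \in (0,1/2)$.
Under the null hypothesis, edges are present independently with probability~$1/2$.
Under the alternative, we also draw one vertex uniformly from each part and join these vertices into a clique.
No randomized polynomial-time test has both error probabilities tending to zero.
\end{conjecture}

\begin{theorem}[Polynomial-time lower bound] \label{thm:clique}
Assume Conjecture~\ref{conj}.
Let~$p = D^{-\alpha}$,~$L = \lfloor D^\beta\rfloor$ and~$T = \lfloor D^\tau\rfloor$, where
\[
0 < \beta < \tfrac12, \qquad \alpha > \beta+\tfrac12, \qquad \alpha < \tau < 2\alpha.
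\]
If~$C_0$ and~$C_1$ are large enough in terms of~$(\alpha,\beta,\tau)$, no randomized polynomial-time algorithm performs any of the following tasks for all large~$D$.
\begin{enumerate}
\item[(a)] With~$\omega^2 = C_0\log D$, achieve~$\norm{\htheta-\theta}_F^2 \leq D/32$ with probability at least~$1/2$ on every route network.
\item[(b)] With~$\omega^2 = C_0\log D$, achieve~$\mathcal{R} \leq 2^{-13}pL/\gamma$ on every route network.
\item[(c)] With~$\omega = 0$ and~$s = \lceil C_1\log D\rceil$, achieve~$\norm{\htheta-\theta}_F^2 \leq D/(32s)$ with probability at least~$1/2$ on every network in~$\mathcal{U}_s$.
\end{enumerate}
\end{theorem}

\begin{proof}
We split the observed sites into small clusters, and use inclusion-exclusion to turn the edges of a graph into the right Gaussian law on each cluster.
See Appendix~\ref{app:clique}.
\end{proof}

When~$\tau > 2\alpha-\beta$, the product~$\lambda L$ grows like a power of~$D$.
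Theorems~\ref{thm:minimax} and~\ref{thm:forecast} then show that all three tasks are statistically feasible, with a polynomial margin.
Task~(b) is even feasible on all of~$\mathcal{M}_1$, so the forecasting gap holds for the minimax risk of the unrestricted sparse class.

Part~(a) also covers the operator~$\ell_\infty$ loss of \citet{dalle}.
Indeed, an estimate with~$\norm{\htheta-\theta}_\infty < 1/4$ becomes exact once its entries are rounded to~$\{0,\pm\vartheta\}$.

\subsection{Influence of the Problem Parameters}

Table~\ref{tab:phases} summarizes the results for route networks.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Sample size~$T = D^\tau$ & Exact recovery \\
\midrule
$\tau < 2\alpha-\beta$ & impossible \\
\addlinespace
$2\alpha-\beta < \tau < 2\alpha$ & possible in time~$\exp(D^{2\alpha-\tau+o(1)})$ \\
& if~$\beta < 1/2$: statistics of degree~$D^{2\alpha-\tau}$ do not separate~$\bbP$ from~$\bbQ$ \\
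& if also~$\alpha > \beta+1/2$: not in polynomial time, under Conjecture~\ref{conj} \\
\addlinespace
$\tau > 2\alpha$ & possible in polynomial time \\
\bottomrule
\end{tabular}
\caption{Route networks with~$p = D^{-\alpha}$,~$L = \lfloor D^\beta\rfloor$,~$0 < \beta \leq \alpha$, and~$\omega^2$ a large multiple of~$\log D$}
\label{tab:phases}
\end{table}

\paragraph{The memory} lowers the error.
On route networks with~$\omega \geq 1$, the upper bound of \citet{dalle} has the form~$L^2\sqrt{\log D/\lambda}$, which is informative when~$\lambda \gtrsim L^4\log D$.
The true threshold is~$\lambda \asymp (\log D)/L$.
This is compatible with their lower bound, which is a worst case over a class that includes matrices near zero.

\paragraph{The sampling probability} enters this threshold through~$1/(p^2L)$.
When~$L \asymp 1/p$ and the noise is bounded, recovery succeeds at a sample size for which only a fraction~$O(p\log D)$ of the arcs has been observed at both ends.

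\paragraph{The running time} in Theorem~\ref{thm:tradeoff}, for the smallest admissible~$k$, is~$\exp(O(\log^2D/\lambda))$ times a polynomial.
Theorem~\ref{thm:lowdegree} rules out degrees up to the same quantity~$\log^2D/\lambda$, within a constant.
The usual interpretation of degree~$d$ as time roughly~$e^d$ is a heuristic, and none of our proofs relies on it.

\paragraph{The noise} is measured against the variance of the state, rather than that of the innovations.
The computational lower bounds need at most a logarithmic noise variance, which does not affect any exponent.
A large constant is enough in Theorem~\ref{thm:lowdegree} when~$\beta < \alpha$, and Theorem~\ref{thm:clique}(c) needs no noise at all.

\subsection{Extension to Markov Sampling}

The upper bounds of Theorems~\ref{thm:lags} to~\ref{thm:tradeoff} use the law of the mask only through Lemma~\ref{lem:erasure}.
Its proof only requires that~$S$ be independent of the process and contain, under some coupling, an independent sample of rate~$p$.
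In the Markov scheme of \citet{dalle}, a node is observed with conditional probability~$a$ or~$1-b$, depending on its previous status.
These upper bounds therefore hold for that scheme, with~$p$ replaced by~$\min\{a,1-b\}$ in both assumptions and conclusions.

\section{Conclusion and Perspectives} \label{sec:conclusion}

For persistent networks with memory~$L \leq 1/p$, the sample size scales as~$1/(p^2L)$ rather than~$1/p^2$.
In the regimes covered by our lower bounds, this gain is out of reach of low-degree tests and, under Conjecture~\ref{conj}, of all polynomial-time algorithms.

Three questions remain open.
Our reduction only reaches memories below~$p^{-1/2}$, so for~$L \asymp 1/p$ the low-degree bound is our only evidence of hardness.
The hard instances contain white-noise components, and we have not proved hardness when~$\Sigma$ is a multiple of the identity.
Finally, for~$s > 1$ we control the Frobenius error but not the worst row, and we do not know the trade-off between data and time.

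\appendix

\section{Proof of the Convergence Rates} \label{app:upper}

\subsection{Overview}

We first bound the probability that the likelihood prefers a wrong covariance matrix (Lemma~\ref{lem:erasure}).
Union bounds then give the guarantees for the global and local estimators.

Throughout,~$A$ is the covariance matrix of the stacked vector~$(Y_1,\dots,Y_T)$.
For a parameter in~$\mathcal{M}_s$, we have~$\norm{\Gamma_h}_2 \leq \vartheta^h$.
Summing over the block diagonals shows that, when~$pL \leq 1$,
\begin{equation} \label{eq:bounded}
\max_a A_{aa} \leq \gamma \qquad \text{and} \qquad \norm{A}_2 \leq 2L+\omega^2 \leq 2\gamma/p.
\end{equation}
These bounds pass to principal submatrices, so they also hold for the law specified by a pattern.

\subsection{Randomly Erased Gaussian Vectors} \label{app:erasure}

\begin{lemma}[Random spans] \label{lem:span}
Let~$(x_a)$ be finitely many vectors with~$\norm{x_a}_2^2 \leq \gamma$, such that~$M = \sum_a x_ax_a'$ satisfies~$\norm{M}_2 \leq 2\gamma/p$.
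Keep each vector independently with probability~$1-e^{-p/2}$, and let~$P$ be the orthogonal projection onto the span of those kept.
Then for every~$0 \preceq G \preceq I$,
\[
\bbE\exp(-\Tr(PG)) \leq \exp(-\Tr(WG)) \qquad \text{where} \qquad W = \frac{pM}{12\gamma}.
\]
\end{lemma}

\begin{proof}
Let each vector arrive at an independent exponential time of rate~$1$.
Let~$P_u$ project onto the span of the vectors present at time~$u$, and set~$f_u = \Tr(P_uG)$.
This process is nondecreasing, and~$P_{p/2}$ has the law of~$P$.

Write~$y_a = (I-P_u)x_a$.
The arrival of~$x_a$ at time~$u$ would increase~$f$ by~$\delta_a(u) = y_a'Gy_a/\norm{y_a}_2^2 \in [0,1]$, with~$\delta_a(u) = 0$ if~$y_a = 0$.
Since~$\norm{y_a}_2^2 \leq \gamma$,
\begin{align*}
\gamma\sum_a\delta_a(u) \geq \norm{G^{1/2}(I-P_u)M^{1/2}}_F^2
& \geq \tfrac12\norm{G^{1/2}M^{1/2}}_F^2 - \norm{G^{1/2}P_uM^{1/2}}_F^2 \\
& \geq \tfrac12\Tr(MG) - \norm{M}_2\,f_u.
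\end{align*}
Integrating and using~$f_u \leq f_{p/2}$ gives
\[
\int_0^{p/2}\sum_a\delta_a(u)\,du \geq \frac{p\Tr(MG)}{4\gamma} - f_{p/2}.
\]
We have~$1-e^{-\delta/2} \geq \delta/3$ on~$[0,1]$, so the drift of~$e^{-f_u/2}$ is at most~$-\frac13e^{-f_u/2}\sum_a\delta_a(u)$.
Hence~$\exp(-f_u/2 + \frac13\int_0^u\sum_a\delta_a)$ is a supermartingale that starts at~$1$.
At time~$p/2$, this yields~$\bbE\exp(-\frac56f_{p/2}) \leq \exp(-\Tr(WG))$, and we conclude because~$f_{p/2} \geq 0$.
\end{proof}

\begin{lemma}[Likelihood comparison under erasures] \label{lem:erasure}
Let~$A$ and~$B$ be positive definite, with diagonal entries at most~$\gamma$ and spectral norms at most~$2\gamma/p$.
Observe each coordinate of a~$\cN(0,A)$ vector independently with probability~$p$.
The probability that~$B$ is at least as likely as~$A$ is bounded by
\[
\exp\left(-\frac{p^2\norm{A-B}_F^2}{2304\,\gamma^2}\right).
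\]
\end{lemma}

\begin{proof}
Let~$M = (A+B)/2$,~$R = \frac12M^{-1/2}(A-B)M^{-1/2}$ and~$x_a = M^{1/2}e_a$.
These vectors satisfy the assumptions of Lemma~\ref{lem:span}.
Moreover~$A_{ab} = x_a'(I+R)x_b$ and~$B_{ab} = x_a'(I-R)x_b$, so~$\norm{R}_2 < 1$.

Let~$P_S$ project onto the span of~$(x_a)_{a \in S}$.
Given~$S$, we apply Markov's inequality to the square root of the likelihood ratio.
This bounds the probability of interest by the Hellinger affinity
\[
\frac{\det(A_S)^{1/4}\det(B_S)^{1/4}}{\det(M_S)^{1/2}} = \det\left(I-(P_SRP_S)^2\right)^{1/4} \leq \exp\left(-\tfrac14\norm{P_SRP_S}_F^2\right).
\]
The equality is obtained by expressing the~$x_a$,~$a \in S$, in an orthonormal basis of their span.

Since~$1-e^{-p} \leq p$, we can couple~$S$ so that it contains two independent samples of rate~$1-e^{-p/2}$.
Their projections~$P_1$ and~$P_2$ satisfy~$\norm{P_SRP_S}_F^2 \geq \norm{P_1RP_2}_F^2 = \Tr(P_1RP_2R)$.
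We apply Lemma~\ref{lem:span} first to~$P_1$ with~$G = RP_2R/4$, and then to~$P_2$ with~$G = RWR/4$, which is allowed because~$\norm{W}_2 \leq 1/6$:
\[
\bbE\,e^{-\Tr(P_1RP_2R)/4} \leq \bbE\,e^{-\Tr(WRP_2R)/4} \leq e^{-\Tr(WRWR)/4}.
\]
Finally,~$\Tr(WRWR) = p^2\norm{A-B}_F^2/(576\gamma^2)$.
\end{proof}

\subsection{Behavior of the Global Estimator} \label{app:global}

\begin{lemma}[Discretization] \label{lem:net}
Assume~$\omega \geq 1$.
For every parameter in~$\mathcal{F}$, with data law~$\bbP$, some element of~$\net$ has a covariance~$A^\circ$ and a data law~$\bbP^\circ$ such that~$\norm{A-A^\circ}_F \leq (DTL)^{-7}$ and~$\KL(\bbP\Vert\bbP^\circ) \leq (DTL)^{-14}$.
\end{lemma}

\begin{proof}
Choose~$(\theta^\circ,\Sigma^\circ)$ within~$\zeta$ entrywise, hence within~$D\zeta$ in spectral norm.
Subtracting the two equations~$\Gamma_0 = \theta\Gamma_0\theta'+\Sigma$ gives~$(1-\vartheta^2)\norm{\Gamma_0-\Gamma_0^\circ}_2 \leq 3D\zeta$.
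It follows that~$\norm{\Gamma_h-\Gamma_h^\circ}_2 \leq (3L+h)D\zeta$, and so~$\norm{A-A^\circ}_F \leq T\sqrt{D}(3L+T)D\zeta \leq (DTL)^{-7}$.
Lemma~\ref{lem:kl} gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lags}]
By construction of the estimator, we may assume~$\omega \geq 1$.
Under~$\bbP^\circ$, Lemma~\ref{lem:erasure} and a union bound show that, with probability at least~$1-1/(2D)$,
\[
\norm{\widehat{A}-A^\circ}_F^2 \leq \frac{2304\gamma^2}{p^2}\log(2D|\net|).
\]
By Lemma~\ref{lem:net} and Pinsker's inequality, this event has probability at least~$1-1/D$ under~$\bbP$.
On this event,~\eqref{eq:entropy} gives~$\norm{\widehat{A}-A}_F^2 \leq C\gamma^2sD\log(DTL)/p^2$.
For~$h \leq T/2$, the block~$E_h = \hGamma_h-\Gamma_h$ appears at least~$T/2$ times in~$\widehat{A}-A$, which proves the second inequality.
The Yule-Walker equations give
\begin{equation} \label{eq:yw}
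(\htheta-\theta)\Gamma_h = E_{h+1}-\htheta E_h \qquad \text{and} \qquad (\htheta-\theta)\hGamma_h = E_{h+1}-\theta E_h.
\end{equation}
The first identity and~$\norm{\htheta}_2 \leq 1$ prove the first inequality.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:minimax}]
We always have~$\norm{\htheta-\theta}_F^2 \leq 4D$.
This settles the case~$T < 4L$, where~$\lambda L \leq 4$, so we assume~$T \geq 4L$.

Let~$P = UU'$ and~$\widehat{P} = \widehat{U}\widehat{U}'$.
Since~$U = PUP$ and~$\widehat{U} = \widehat{P}\widehat{U}\widehat{P}$,
\[
\norm{(\widehat{U}-U)(I-P)}_F^2 = \Tr[\widehat{P}(I-P)] = \norm{(I-P)(\widehat{U}-U)\widehat{P}}_F^2 \leq \norm{(\widehat{U}-U)\widehat{P}}_F^2.
\]
Therefore~$\norm{\htheta-\theta}_F^2 \leq \norm{(\htheta-\theta)P}_F^2 + \norm{(\htheta-\theta)\widehat{P}}_F^2$.
For~$1 \leq h \leq L$, we have~$\Gamma_h\Gamma_h' = \vartheta^{2h}P \succeq P/16$, and likewise~$\hGamma_h\hGamma_h' \succeq \widehat{P}/16$.
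Using both identities in~\eqref{eq:yw},
\[
\frac{L}{16}\norm{\htheta-\theta}_F^2 \leq \sum_{h=1}^L\left(\norm{(\htheta-\theta)\Gamma_h}_F^2 + \norm{(\htheta-\theta)\hGamma_h}_F^2\right) \leq 8\sum_{h \leq T/2}\norm{E_h}_F^2.
\]
Theorem~\ref{thm:lags} bounds the right-hand side.
\end{proof}

\subsection{Behavior of the Local Estimator} \label{app:local}

\begin{lemma}[A wrong arc affects many lags] \label{lem:separation}
Consider a candidate with node set~$J$.
Let~$\phi$ be a pattern that contains all of its arcs, and~$\psi$ a pattern that misses exactly~$j$ of them.
Then
\[
\sum_{h=1}^k\norm{(U_\phi^h)_{JJ}-(U_\psi^h)_{JJ}}_F^2 \geq \frac{jk}{4}.
\]
\end{lemma}

\begin{proof}
Suppose first that the candidate is a path~$i_1,\dots,i_k$.
Let~$f_1 = e_{i_1}$ and~$f_{a+1} = U_\phi f_a = \pm e_{i_{a+1}}$.
For~$a \leq b$, call~$a$ and~$b$ equivalent if~$U_\psi^{b-a}f_a = f_b$.
This is an equivalence relation, because two signed basis vectors with the same nonzero image under a power of~$U_\psi$ are equal.

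Exactly~$j$ consecutive pairs~$(a,a+1)$ are inequivalent.
Given any class, each of these pairs has a member outside it, and an index belongs to at most two pairs.
So every class omits at least~$j/2$ indices, and there are at least~$jk/4$ inequivalent pairs~$a < b$.
Each of them contributes at least~$1$ to the sum, through the entry~$(i_b,i_a)$ at lag~$b-a$.

Suppose now that the candidate is a cycle, so that~$U_\phi$ permutes~$J$ up to signs.
Let~$N_h$ count the nodes~$i \in J$ with~$U_\psi^he_i \neq U_\phi^he_i$, and note that~$N_0 = 0$.
For each~$h$, there are~$j$ nodes that~$U_\phi^h$ sends to the tail of a missed arc.
Each of them is counted by~$N_h$ or by~$N_{h+1}$.
Summing over~$0 \leq h < k$ gives~$\sum_{h=1}^kN_h \geq jk/2$, and every counted node contributes at least~$1$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:tradeoff}]
For~$C$ large, the assumption implies~$T \geq 2/(p^2k) \geq 2k$.
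For two patterns as in Lemma~\ref{lem:separation}, the covariance matrices on~$[T]\times J$ are positive definite and satisfy
\[
\norm{A_\phi-A_\psi}_F^2 \geq 2(T-k)\,\vartheta^{2k}\,\frac{jk}{4} \geq \frac{Tjk}{64}.
\]
Suppose that one of the two is the true pattern.
By Lemma~\ref{lem:erasure}, the other is at least as likely with probability at most~$e^{-c\lambda kj} \leq D^{-14j}$.
We now count the comparisons that can cause an error.

\emph{Rejecting a true candidate.}
At most~$2D$ candidates consist only of true arcs.
A pattern that misses exactly~$j$ arcs of such a candidate is determined by the tails of these arcs, its values at these tails, and its value at the last node in the case of a path.
There are at most~$2D\cdot D^j(3D^2)^{j+1} \leq D^{11j}$ such comparisons.

\emph{Accepting a false candidate.}
A candidate with exactly~$j$ false arcs is determined by its type, its length, its first node, and the position, head and sign of each false arc.
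The true pattern misses exactly these~$j$ arcs, and at most~$3D^2$ patterns contain the candidate.
There are at most~$2D^2(2D^2)^j\cdot3D^2 \leq D^{11j}$ such comparisons.

The probability of any error is thus at most~$2\sum_{j \geq 1}D^{-3j} \leq 1/D$.
Every true arc belongs to a true candidate, so in the absence of errors the output is exact.
\end{proof}

\subsection{Behavior of the Mixture Forecaster} \label{app:forecast}

\begin{proof}[Proof of Theorem~\ref{thm:forecast}]
Take~$\mathcal{F} = \mathcal{M}_s$ and let~$\overline{\bbP}$ be the uniform mixture of the laws indexed by~$\net$.
Given the earlier data, the law of~$Y_a$ is~$\cN(m_a,\sigma_a^2)$ under the truth, with~$\sigma_a^2 \leq \gamma$.
Call it~$q_a$ under the mixture.
Since~$\pi_a$ is independent of~$Y_a$ and of the earlier data, the chain rule and Lemma~\ref{lem:net} give
\[
p\sum_a\bbE\KL\left(\cN(m_a,\sigma_a^2)\,\Vert\,q_a\right) = \KL(\bbP\Vert\overline{\bbP}) \leq \log|\net|+1.
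\]
Let~$\mu_a$ be the median of~$q_a$.
Pinsker's inequality, applied to the half-line~$(-\infty,\mu_a]$, yields
\[
\min\{1,(\mu_a-m_a)^2\} \leq C\gamma\KL\left(\cN(m_a,\sigma_a^2)\,\Vert\,q_a\right).
\]
Let~$\widehat{Y}_a$ and~$\overline{m}_a$ be the projections of~$\mu_a$ and~$m_a$ onto~$[-r,r]$, with~$r^2 = 8\log(DT)$.
Then~$(\widehat{Y}_a-\overline{m}_a)^2 \leq 4r^2\min\{1,(\mu_a-m_a)^2\}$.
Given the mask,~$m_a$ is a centered Gaussian of variance at most~$1$, so~$\bbE(m_a-\overline{m}_a)^2 \leq C/T$.
We sum over~$a$ and use~\eqref{eq:entropy}.
\end{proof}

\section{Proof of the Minimax Lower Bounds} \label{app:minimax}

\subsection{Upper Bound on the KL Divergence}

Let~$\omega \geq 1$, so that~$\omega^2 \geq \gamma/2$, and consider two persistent networks~$U$ and~$V$.
The matrix~$A_U-A_V$ has a zero diagonal, so each of its nonzero entries survives the mask with probability~$p^2$.
By Lemma~\ref{lem:kl},
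\begin{equation} \label{eq:kl}
\KL(\bbP_U\Vert\bbP_V) \leq \frac{p^2}{2\omega^4}\cdot2T\sum_{h \geq 1}\vartheta^{2h}\norm{U^h-V^h}_F^2 \leq 4\lambda L\max_{h \geq 1}\norm{U^h-V^h}_F^2.
\end{equation}

\subsection{Application of Fano's Method}

\begin{proof}[Proof of the converse in Theorem~\ref{thm:tradeoff}]
By~\eqref{eq:kl}, the~$D$ route networks~$e_ie_i'$ have pairwise divergences at most~$8\lambda L \leq \frac14\log D$.
Lemma~\ref{lem:fano} applies.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:minimax}]
Let~$m = s-1$ and~$d = m\lfloor D/(2m)\rfloor \in [D/4,D/2]$.
Lemma~\ref{lem:packing} provides at least~$e^{dm/24}$ orthogonal matrices~$O$ of size~$d$, with diagonal blocks of size~$m$, whose pairwise squared Frobenius distances lie in~$[d,4d]$.
To each of them we associate
\[
U_O = \begin{pmatrix}\sqrt{1-\rho^2}\,I & \rho\,O \\ \rho\,O' & -\sqrt{1-\rho^2}\,I\end{pmatrix} \qquad \text{with} \qquad \rho^2 = \min\left\{1,\frac{m}{3072\,\lambda L}\right\},
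\]
padded with zeros to size~$D$.
The displayed matrix is symmetric and orthogonal, with at most~$s$ nonzero entries per row, so it defines a network in~$\mathcal{U}_s$.
Its odd powers equal~$U_O$, and its even powers do not depend on~$O$.

By~\eqref{eq:kl}, the pairwise divergences are at most~$32\lambda L\rho^2d \leq dm/96$.
The squared distances between the transition matrices are at least~$2\vartheta^2\rho^2d \geq \rho^2D/8$.
An estimate within half of the minimal distance identifies~$O$, so Lemma~\ref{lem:fano} gives the result for~$D \geq C$.
\end{proof}

\section{Proof of the Low-Degree Lower Bound} \label{app:lowdegree}

\subsection{Overview}

We condition on a likely event that controls the mask, bound an exponential moment on the overlap of two random cycles, and sum over the size of this overlap.

We work with~$Z = Y/\sqrt\gamma$, which is standard Gaussian under~$\bbQ$.
Let~$v = (v_1,\dots,v_L)$ be the cycle, and call the sites~$(t,v_r)$ \emph{planted}.
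Given~$v$, the other sites remain independent standard Gaussians.
The planted sites have covariance~$I+R/\gamma$, where
\[
R_{(t,v_r),(t',v_{r'})} = \vartheta^{|t-t'|}\,\one\{t \neq t', \ r-t \equiv r'-t' \bmod L\}.
\]
The rows of~$R$ sum to at most~$2L$.

\subsection{Discrete Concentration}

Let~$\mathcal{E}_v$ be the event that~$\sum_b\pi_bR_{ab} \leq \gamma/2$ for every planted site~$a$, where the sum runs over planted sites.
With~$u = \log(e/(pL))$, convexity gives~$\bbE\exp(u\sum_b\pi_bR_{ab}) \leq \exp(2pLe^u) = e^{2e}$.
Our assumption on~$\gamma$ then yields
\begin{equation} \label{eq:goodmask}
\bbP(\mathcal{E}_v^c) \leq DT\,e^{2e-u\gamma/2} \leq e^{2e}/(DT).
\end{equation}

\begin{lemma}[Overlap bound] \label{lem:overlap}
Let~$v$ and~$v'$ be two cycles with~$j$ common nodes.
Let~$B$ be the restriction of~$R/\gamma$ to the observed sites of these nodes.
On~$\mathcal{E}_v$ we have~$\norm{B}_2 \leq 1/2$, and for all~$z \in (0,1]$,
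\[
\bbE\left[\one_{\mathcal{E}_v}\exp(z\norm{B}_F^2)\right] \leq \exp(16z\lambda j^2).
\]
\end{lemma}

\begin{proof}
The spectral bound follows from the row sums of~$B$.
Order the~$Tj$ sites of the common nodes by time, and set~$w_a = 2\gamma^{-2}\sum_{b<a}\pi_bR_{ab}^2$.
Then~$\norm{B}_F^2 = \sum_a\pi_aw_a$, and on~$\mathcal{E}_v$ each~$w_a$ equals~$\overline{w}_a = \min\{w_a,1/2\}$.

The weight~$\overline{w}_a$ depends only on earlier sites, and~$e^x-1 \leq 2x$ on~$[0,1]$.
Successive conditioning therefore gives~$\bbE\exp(2z\sum_a\pi_a\overline{w}_a - 4zp\sum_a\overline{w}_a) \leq 1$.
By the Cauchy-Schwarz inequality,
\[
\bbE\left[\one_{\mathcal{E}_v}e^{z\norm{B}_F^2}\right] \leq \left(\bbE\,e^{4zp\sum_aw_a}\right)^{1/2}.
\]
For a given~$b$, each period of~$L$ time steps contains at most~$j$ common sites~$a$ with~$R_{ab} \neq 0$.
Hence~$\sum_{a>b}R_{ab}^2 \leq j/(1-\vartheta^{2L}) \leq 2j$, and~$4zp\sum_aw_a \leq (16zpj/\gamma^2)\sum_b\pi_b$.
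The coefficient is at most~$1$, because~$pj \leq 1$ and~$\gamma \geq 4$.
Since~$\sum_b\pi_b$ is binomial with mean~$Tjp$, the last expectation is at most~$\exp(32z\lambda j^2)$.
\end{proof}

\subsection{Hermite Expansion}

\begin{proof}[Proof of Theorem~\ref{thm:lowdegree}]
Let~$\Lambda = \epsilon\log D$ and~$d = \Lambda^2/(128\lambda)$.
Let~$\bbP'$ be the law of the data when~$(v,S)$ is conditioned on~$\mathcal{E}_v$.
By~\eqref{eq:goodmask} and Cauchy-Schwarz,~$|\bbE_{\bbP'}f-\bbE_{\bbP}f| \leq o(1)\sqrt{\Var_{\bbP}f}$.

Let~$H_{\mathbf{k}}$ be the orthonormal Hermite polynomials in~$Z_S$, and~$c_{\mathbf{k}}(v,S)$ their means given~$(v,S)$.
For~$f$ of degree at most~$d$, we have~$\bbE_{\bbP'}f = \bbE_{\bbQ}[fg]$, where
\[
g = \frac{1}{\bbP(\mathcal{E}_v)}\sum_{|\mathbf{k}| \leq d}\bbE_v\left[\one_{\mathcal{E}_v}c_{\mathbf{k}}(v,S)\right]H_{\mathbf{k}}.
\]
In particular~$\bbE_{\bbQ}g = 1$, so~$|\bbE_{\bbP'}f-\bbE_{\bbQ}f|^2 \leq (\bbE_{\bbQ}g^2-1)\Var_{\bbQ}f$.
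It remains to prove that~$\bbE_{\bbQ}g^2 \leq 1+o(1)$.

With an independent copy~$v'$ of~$v$,
\[
\bbP(\mathcal{E}_v)^2\,\bbE_{\bbQ}g^2 = \bbE_{v,v'}\,\bbE_S\Big[\one_{\mathcal{E}_v}\one_{\mathcal{E}_{v'}}\sum_{|\mathbf{k}| \leq d}c_{\mathbf{k}}(v,S)\,c_{\mathbf{k}}(v',S)\Big].
\]
A term vanishes unless~$\mathbf{k}$ is supported on sites planted for both cycles.
On those sites both laws equal~$\cN(0,I+B)$, with~$B$ as in Lemma~\ref{lem:overlap}.
If the cycles are disjoint, the inner expectation is at most~$1$.
If they share~$j \geq 1$ nodes, Lemmas~\ref{lem:hermite} and~\ref{lem:overlap} bound it by~$z^{-d/2}\exp(16z\lambda j^2)$.

Choose~$z = \min\{1,\Lambda/(64\lambda j)\}$.
Since~$\log(1/z) \leq 64\lambda j/\Lambda$, both factors are at most~$e^{\Lambda j/4}$.
For large~$D$, the probability of sharing~$j$ nodes is at most~$(L/\lfloor D/L\rfloor)^j \leq e^{-\Lambda j}$.
The right-hand side is therefore at most~$1+\sum_{j \geq 1}e^{-\Lambda j/2} = 1+o(1)$.
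\end{proof}

\section{Proof of the Polynomial-Time Lower Bound} \label{app:clique}

\subsection{Overview}

The argument has three steps:
\begin{enumerate}
\item Convert a graph with a planted clique into data from a network with one cycle (Lemma~\ref{lem:simulation}).
\item Hide this cycle among many others, and deduce that guessing successors is hard (Lemma~\ref{lem:guess}).
\item Show that each task of Theorem~\ref{thm:clique} allows us to guess successors.
\end{enumerate}
In this appendix, implicit constants may depend on~$(\alpha,\beta,\tau)$.
We only use~$p = D^{-\alpha+o(1)}$,~$L = D^{\beta+o(1)}$ and~$T = D^{\tau+o(1)}$, and we take~$\omega^2 = C_0\log D$.

Fix~$\kappa$ such that~$\max\{\beta,1+\beta-\alpha\} < \kappa < 1/2$.
We work along a sequence of dimensions~$D = 2N$, where~$N = Kn$ and~$K = D^{\kappa+o(1)}$.
Then
\begin{equation} \label{eq:small}
L/K, \quad pnL \quad \text{and} \quad Tp^2 \quad \text{are bounded by a negative power of } D.
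\end{equation}

\subsection{From a Clique to a Cycle}

\begin{lemma}[Simulation] \label{lem:simulation}
For~$C_0$ large enough, there is a randomized polynomial-time map from graphs with~$K$ ordered parts of size~$n$ to data on~$N$ nodes, with the following property.
Under the alternative of Conjecture~\ref{conj}, given the clique~$(v_1,\dots,v_K)$, the output is within~$o(1)$ in total variation of the data from the route network with the single positive cycle~$v_1 \to \dots \to v_K \to v_1$.
\end{lemma}

\begin{proof}
\emph{Clusters.}
Draw the mask independently of the graph.
If node~$i$ lies in part~$r$, define the \emph{track} of the site~$(t,i)$ as~$r-t \bmod K$.
In the target law, two distinct sites are correlated only if they lie on the same track and both belong to clique vertices.
Their correlation is then~$\vartheta^{|t-t'|}/\gamma$.

Let~$H = \lceil3L\log(DT)\rceil$.
Link two observed sites if they lie on the same track and their times differ by at most~$H$, and call the connected components \emph{clusters}.
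A site has at most~$3nH$ possible neighbors.
The expected number of connected sets of~$m$ observed sites is thus at most~$NT\,m!\,(3pnH)^{m-1}$.
By~\eqref{eq:small}, there is a constant~$m$ such that, with probability~$1-o(1)$, all clusters have fewer than~$m$ sites.

For large~$D$ we have~$2mH < K$, so the sites of a cluster belong to distinct nodes.
Moreover, for two given nodes, at most one time difference in~$[-mH,mH]$ puts them on the same track.
The number of times they are both observed with this difference is dominated by a binomial variable with parameters~$(T,p^2)$.
It reaches~$\ell$ with probability at most~$(Tp^2)^\ell$.
So there is a constant~$\ell$ such that, with probability~$1-o(1)$, every pair of nodes meets in at most~$\ell$ clusters.
If either property fails, we return arbitrary data.
From now on we fix a mask that has both.

\emph{Cloning.}
Let~$q = 2^{-1/\ell}$, and generate~$\ell$ bits for each pair of vertices.
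If the pair is an edge, all the bits equal~$1$.
Otherwise, they are independent Bernoulli variables of mean~$q$, conditioned on not all being~$1$.
Since~$q^\ell = 1/2$, the bits of the pairs not contained in the clique are independent with mean~$q$.

To each pair of sites~$\{a,b\}$ in a cluster we assign an unused bit~$\xi$ of the corresponding pair of vertices, and we set~$W_{ab} = (\xi-q)/(1-q)$.
Given the clique, these variables are independent and bounded by a constant.
They equal~$1$ when both vertices are in the clique, and are centered otherwise.

\emph{Inclusion-exclusion.}
Fix a cluster~$\mathcal{C}$.
For~$F \subset \mathcal{C}$, let~$\varphi_F$ be the centered Gaussian density on~$\bbR^{\mathcal{C}}$ with unit variances, covariance~$\vartheta^{|t_a-t_b|}/\gamma$ between distinct sites~$a,b \in F$, and no other correlations.
Define
\[
\mu_F = \sum_{F' \subset F}(-1)^{|F\setminus F'|}\varphi_{F'} \qquad \text{and} \qquad g_W = \sum_{F \subset \mathcal{C}}\mu_F\prod_{\{a,b\} \subset F}W_{ab}.
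\]
Let~$F_0$ be the set of sites of~$\mathcal{C}$ that belong to clique vertices.
If~$|F| = 1$, then~$\mu_F = 0$.
If~$|F| \neq 1$, the product has mean~$\one\{F \subset F_0\}$.
M\"obius inversion gives
\begin{equation} \label{eq:mobius}
\bbE_W\,g_W = \sum_{F \subset F_0}\mu_F = \varphi_{F_0},
\end{equation}
which is exactly the target density of~$Y_{\mathcal{C}}/\sqrt\gamma$.

\emph{Positivity.}
For~$F \neq \emptyset$, the coefficients in~$\mu_F$ sum to zero, so~$g_W$ integrates to~$1$.
On the cube~$\mathcal{Q} = \{x : \max_ax_a^2 \leq 6\log(DT)\}$, we have~$|\log(\varphi_F/\varphi_\emptyset)| = O(\log(DT)/\gamma)$ for every~$F$.
The constants~$m$ and~$\ell$ do not depend on~$C_0$.
For~$C_0$ large enough, we therefore have~$|g_W/\varphi_\emptyset-1| \leq 1/2$ on~$\mathcal{Q}$.

We draw~$Y_{\mathcal{C}}/\sqrt\gamma$ from the density proportional to~$g_W\one_{\mathcal{Q}}$, by rejection sampling from~$\varphi_\emptyset$.
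Stopping after~$D$ attempts causes an exponentially small error.
Each~$\varphi_F$ has standard marginals, hence mass~$O((DT)^{-3})$ outside~$\mathcal{Q}$.
So the sampled density is within~$O((DT)^{-3})$ of~$g_W$ in~$L^1$, uniformly in~$W$.

\emph{Conclusion.}
There are at most~$DT$ clusters, and they use independent variables~$W$.
By~\eqref{eq:mobius}, the output is within~$o(1)$ of the product of the target laws of the clusters.
In the target law, covariances between different clusters are at most~$\vartheta^H \leq (DT)^{-3}$.
Lemma~\ref{lem:kl} and Pinsker's inequality show that removing them also costs~$o(1)$.
\end{proof}

\subsection{From One Cycle to Many}

Split the~$D$ nodes into~$K$ layers of size~$2n$.
The \emph{layered prior} is uniform over the route networks made of~$n+1$ disjoint positive cycles of length~$K$, each visiting the layers in order.
We call a node \emph{active} if it lies on a cycle, so more than half of the nodes are active.

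A \emph{guessing procedure} receives data drawn from this prior, a uniformly chosen active node~$i$, and an independent lag~$h$.
The lag is either fixed to~$1$ or uniform on~$[L]$.
The procedure succeeds if it returns the node located~$h$ steps after~$i$ on its cycle.

\begin{lemma}[Guessing is hard] \label{lem:guess}
Under Conjecture~\ref{conj}, no polynomial-time guessing procedure succeeds with probability at least a constant~$\delta > 0$ for all large~$D$ in our sequence.
\end{lemma}

\begin{proof}
Suppose that such a procedure exists.
Given a graph and a vertex~$x$, a \emph{trial} consists of the following operations:
\begin{enumerate}
\item Order the parts uniformly at random and apply Lemma~\ref{lem:simulation}.
\item Add~$n$ new nodes to each layer, arrange them in~$n$ cycles, and simulate their data independently.
\item Relabel the nodes uniformly at random within each layer.
\item Run the procedure on the new label of~$x$, and undo the relabeling on its answer.
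\end{enumerate}
Consider the alternative hypothesis, with~$x$ uniform in the clique.
The relabeled network follows the layered prior, and by symmetry the label of~$x$ is uniform among its active nodes.
By Lemma~\ref{lem:simulation}, a trial succeeds with probability at least~$\delta-o(1)$.
Hence, with probability at least~$\delta/3$ over the graph, the clique and~$x$, the conditional success probability is at least~$\delta/2$.

On this event, run~$r = \lceil(12/\delta)\log_2N\rceil$ independent trials.
With probability~$1-o(1)$, at least~$3\log_2N$ of them succeed.
A successful trial returns the clique vertex of the part placed~$h$ positions after that of~$x$.
Across trials, these parts are independent and uniform among~$K-1$ choices, so they are all distinct with probability~$1-o(1)$.

Our test runs~$r$ trials for every vertex~$x$, and searches the~$2^r = N^{O(1)}$ subsets of the answers for a clique of the graph with at least~$3\log_2N$ vertices.
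Under the alternative, it finds one with probability at least~$\delta/4$.
Under the null, a union bound shows that such a clique exists with probability at most~$1/N$ for large~$N$.

Finally, start from an instance with~$K\lceil\log N\rceil$ parts of size~$n$, which has the same exponent~$\kappa$.
Split it into~$\lceil\log N\rceil$ independent instances with~$K$ parts, and reject the null if a clique is found in any of them.
Both error probabilities tend to zero, which contradicts Conjecture~\ref{conj}.
\end{proof}

\subsection{From Estimation and Forecasting to Guessing}

\begin{proof}[Proof of Theorem~\ref{thm:clique}(a)]
Take~$h = 1$ and return the node~$j$ that maximizes~$\htheta_{ji}$.
A wrong answer for an active node~$i$ implies a squared error of at least~$\vartheta^2/2 \geq 1/8$ in column~$i$.
If~$\norm{\htheta-\theta}_F^2 \leq D/32$, there are at most~$D/4$ wrong answers among more than~$D/2$ active nodes.
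The success probability is then at least~$1/4$, which contradicts Lemma~\ref{lem:guess}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clique}(b)]
Let~$h$ be uniform on~$[L]$, and let~$T' = T-L$.
Choose~$t$ uniformly among the times in~$[T']$ at which~$i$ is observed, and answer arbitrarily if there is none.
In the layer located~$h$ steps after that of~$i$, return the node~$j$ that maximizes~$|\widehat{Y}_{(t+h,j)}|$.

Fix the network.
Following the arcs through time splits the sites of active nodes into independent \emph{strands}.
Along each strand,~$X$ is a scalar autoregression with coefficient~$\vartheta$ and variance~$1$.
The forecast~$m_b$ is zero at inactive nodes, and otherwise depends only on earlier observations on the strand of~$b$.
If the last of them occurred~$g$ steps before~$b$, then given the mask,~$m_b$ is a centered Gaussian with variance between~$\vartheta^{2g}/\gamma$ and~$\vartheta^{2g}$.
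In particular,~$\bbE m_b^2 \leq p\sum_{g \geq 1}\vartheta^{2g} \leq pL$.

Consider the~$M \geq DTL/4$ triples~$(i,t,h)$ with~$i$ active,~$t \in [T']$ and~$h \in [L]$.
Let~$b$ be the site located~$h$ steps after~$(t,i)$ on its strand.
Call the triple \emph{good} if:
\begin{itemize}
\item $(t,i)$ is the last observed site before~$b$ on this strand;
\item $|m_b| \geq 1/(8\sqrt\gamma)$;
\item $|m_{b'}| \leq 1/(16\sqrt\gamma)$ at every other site~$b'$ with the same time and layer as~$b$.
\end{itemize}
By independence of the strands, Markov's inequality and~\eqref{eq:small}, for large~$D$ a triple is good with probability at least
\[
p(1-pL)\cdot\bbP\left(|\cN(0,1)| \geq \tfrac12\right)\cdot(1-512\gamma npL) \geq p/2.
\]
If a good triple leads to a wrong answer, the squared forecast errors at the time and layer of~$b$ sum to at least~$1/(512\gamma)$.
A given time and layer correspond to at most one good triple.
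The expected number of good triples with a wrong answer is therefore at most~$512\gamma DT\mathcal{R} \leq pDTL/16 \leq pM/4$.
This leaves at least~$pM/4$ good triples with a correct answer, in expectation.

Let~$O_i$ be the number of observations of~$i$ in~$[T']$.
If~$x \leq O_i$ of them lead to a correct answer, our random choice of~$t$ succeeds with probability at least~$(x-O_i\one\{O_i > 2pT'\})/(2pT')$.
Since~$pT' \to \infty$, we have~$\bbE[O_i\one\{O_i > 2pT'\}] = o(pT')$.
Averaging over~$(i,h)$ gives a success probability of at least~$1/8-o(1)$, which contradicts Lemma~\ref{lem:guess}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clique}(c)]
We convert noisy data on~$D$ nodes into noiseless data on~$\widetilde{D} = \tilde{s}D$ nodes, where~$\tilde{s} = \lceil C_1\log D\rceil$.
Let~$\tilde{p}$,~$L$ and~$T$ be the parameters that the theorem prescribes in dimension~$\widetilde{D}$.
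For the noisy data we take~$p = 1-(1-\tilde{p})^{\tilde{s}}$, so all exponents are preserved, and we fix an admissible~$C_0$.

Let~$u \in \bbR^{\tilde{s}}$ have all entries equal to~$1/\sqrt{\tilde{s}}$.
Replace~$X_{t,i}$ with the vector~$X_{t,i}u+(I-uu')g_{t,i}$, where the~$g_{t,i}$ are independent standard Gaussian vectors.
The new process is a VAR with identity covariance and transition matrix~$\theta\otimes uu'$.
It belongs to~$\mathcal{U}_{\tilde{s}} \subset \mathcal{U}_s$, where~$s = \lceil C_1\log\widetilde{D}\rceil$.

At each observed site~$(t,i)$, draw a subset~$F \subset [\tilde{s}]$ with inclusion rate~$\tilde{p}$, conditioned on being nonempty.
This produces an independent mask of rate~$\tilde{p}$.
For a large constant~$r_0$, all these subsets have size at most~$r_0$, except with probability at most~$DT(\tilde{s}\tilde{p})^{r_0} = o(1)$.
If~$C_1$ is large enough, then~$\gamma\norm{u_F}_2^2 \leq \gamma r_0/\tilde{s} \leq 1$, and we can output
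\[
Y_{t,i}\,u_F + \cN(0,\,I-\gamma u_Fu_F').
\]
Given~$X$, these vectors are independent with laws~$\cN(X_{t,i}u_F,\,I-u_Fu_F')$, as required for noiseless observations of the new process.

If an estimate~$\widetilde\theta$ of~$\theta\otimes uu'$ has squared Frobenius error at most~$\widetilde{D}/(32s) \leq D/32$, then so does the estimate~$(I\otimes u)'\,\widetilde\theta\,(I\otimes u)$ of~$\theta$.
As in part~(a), we obtain a guessing procedure that succeeds with probability at least~$1/4-o(1)$.
\end{proof}

\section{Useful Lemmas} \label{app:lemmas}

\begin{lemma}[Gaussian KL divergence] \label{lem:kl}
If~$A,B \succeq \omega^2I \succ 0$, then~$\KL(\cN(0,A)\Vert\cN(0,B)) \leq \norm{A-B}_F^2/(2\omega^4)$.
\end{lemma}

\begin{proof}
The divergences in the two directions sum to~$\frac12\Tr[(B^{-1}-A^{-1})(A-B)] = \frac12\norm{A^{-1/2}(A-B)B^{-1/2}}_F^2$.
\end{proof}

\begin{lemma}[Fano's inequality] \label{lem:fano}
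If~$M \geq 16$ laws have pairwise KL divergences at most~$\frac14\log M$, every rule for identifying the true law errs with probability at least~$1/2$ under one of them.
\end{lemma}

\begin{proof}
The average error is at least~$1-(\frac14\log M+\log2)/\log M$, see \citet[Section 15.3]{wainwright}.
\end{proof}

\begin{lemma}[Packing of orthogonal matrices] \label{lem:packing}
If~$m$ divides~$d$, there are at least~$e^{dm/24}$ block-diagonal orthogonal matrices of size~$d$, with blocks of size~$m$, whose pairwise squared Frobenius distances exceed~$d$.
\end{lemma}

\begin{proof}
Let~$G = O|G|$ be the polar decomposition of a standard Gaussian matrix of size~$m$.
Then~$O$ is Haar distributed and independent of~$|G|$, and~$\bbE|G| = \mu I$ for some~$\mu$.
Since~$\bbE\Tr|G|^2 = m^2$ and~$\bbE\Tr|G|^4 \leq 3m^3$, H\"older's inequality gives~$\mu^2 \geq m/3$.
By Jensen's inequality,~$\bbE e^{x\Tr O} \leq \bbE e^{x\Tr G/\mu} \leq e^{3x^2/2}$.

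Now let~$O$ have~$d/m$ independent Haar blocks.
Chernoff's bound gives~$\bbP(\norm{O-I}_F^2 \leq d) = \bbP(\Tr O \geq d/2) \leq e^{-dm/24}$.
The balls of radius~$\sqrt{d}$ around a maximal separated family cover the group, and they all have this measure.
\end{proof}

\begin{lemma}[Hermite coefficients] \label{lem:hermite}
Let~$B$ be symmetric with~$\norm{B}_2 \leq 1/2$, and let~$c_{\mathbf{k}}(B)$ be the mean of~$H_{\mathbf{k}}$ under~$\cN(0,I+B)$.
For all~$z \in (0,1]$,
\[
\sum_{|\mathbf{k}| \leq d}c_{\mathbf{k}}(B)^2 \leq z^{-d/2}\exp(z\norm{B}_F^2).
\]
\end{lemma}

\begin{proof}
For~$Z \sim \cN(0,I+B)$, we have~$\bbE\exp(x'Z-\norm{x}_2^2/2) = \exp(x'Bx/2)$.
So~$c_{\mathbf{k}}$ vanishes for odd~$|\mathbf{k}|$, and is otherwise homogeneous of degree~$|\mathbf{k}|/2$ in~$B$.
Parseval's identity for the likelihood ratio of~$\cN(0,I+\sqrt{z}B)$ with respect to~$\cN(0,I)$ gives
\[
\sum_{\mathbf{k}}z^{|\mathbf{k}|/2}c_{\mathbf{k}}(B)^2 = \det(I-zB^2)^{-1/2} \leq \exp(z\norm{B}_F^2). \qedhere
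\]
\end{proof}

\section{Glossary} \label{app:glossary}

We write~$[n] = \{1,\dots,n\}$,~$e_i$ for a basis vector,~$M'$ for a transpose, and~$M_S$ or~$M_{SS}$ for a principal submatrix.
The matrix norms~$\norm{\cdot}_2$,~$\norm{\cdot}_F$ and~$\norm{\cdot}_\infty$ are the spectral norm, the Frobenius norm and the largest~$\ell_1$ norm of a row.
\begin{itemize}
\item $D$,~$T$,~$s$: dimension, number of time steps and row sparsity
\item $L$ and~$\vartheta = 1-1/L$: memory and bound on~$\norm{\theta}_2$
\item $p$,~$\pi_a$,~$S$: sampling probability, sampling indicator and mask
\item $\gamma = 1+\omega^2$ and~$\lambda = Tp^2/\gamma^2$: noise factor and effective number of observations per arc
\item $\mathcal{M}_s$,~$\mathcal{U}_s$,~$\mathcal{U}_1$: sparse class, persistent networks and route networks
\item $m_a$ and~$\mathcal{R}$: Kalman forecast and excess forecasting risk
\end{itemize}

\end{document}
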